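# Value Alignment Verification Without False Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of an autonomous agent should reject misaligned agents, and it should also accept aligned ones. Brown, Schneider, Dragan and Niekum showed that a robot's policies in two designed environments can certify $\epsilon$-value alignment in every environment on the same $n$ states. Their test, however, can reject aligned robots. We determine how many environments are needed to avoid both kinds of error. With two actions, the optimal deterministic adaptive test uses $\Theta(\log\log n)$ environments, for every nonconstant human reward and every normalized tolerance $0<\epsilon<1/2$. If the environments must be fixed in advance, the worst-case cost is $\Theta(n^2)$. A randomized adaptive test needs only $O(1)$ in expectation. The lower bounds follow from a Kraft-type inequality for the hyperplanes on which an optimal policy can change. Finally, we show that any positive gap between the passing and failing thresholds, however small, permits a fixed test whose size is an absolute constant. This test uses the robot's own planning to find its worst disagreement with the human.

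## 1. Introduction

A human who delegates tasks to a robot would like to check, before deployment, that the robot will act well in environments that neither has seen. Brown et al. (2021) formalized this as *value alignment verification*. One of their results concerns an omnipotent tester, who may design transition dynamics on a given state space and observe the robot's optimal policy. They construct two environments such that a rational robot that behaves correctly in both is $\epsilon$-value aligned in all environments.

This guarantee runs in one direction. A robot that passes is aligned, but a robot that fails may be aligned as well (Section 4.1). Their general definition of verification limits false negatives as well as false positives, so it is natural to ask about **two-sided value alignment verification**: *how many test environments are needed to pass exactly the robots that are $\epsilon$-aligned in every environment?*

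We first describe the set of aligned rewards exactly. We then bound what one policy query can reveal about its boundary. This is the main obstacle to a lower bound, because a query makes the robot solve an entire MDP, and the answer can depend on exponentially many linear inequalities. We use these tools to obtain tight bounds for three kinds of tests. Last, we allow a *slack* $\delta$, meaning that either verdict is acceptable for robots whose misalignment lies strictly between $\epsilon$ and $\epsilon+\delta$. For two actions, the results are as follows.

| Test | Guarantee | Environments |
|---|---|---|
| Fixed (Brown et al., 2021) | one-sided | $2$ |
| Adaptive, by reward learning (Amin & Singh, 2016) | slack $\delta$ | $O(\log(n/\delta))$ |
| Adaptive, deterministic (Theorem 1) | no errors | $\Theta(\log\log n)$ |
| Fixed (Theorem 1) | no errors | $\Theta(n^2)$ in the worst case |
| Adaptive, randomized (Theorem 1) | no errors | $O(1)$ in expectation |
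| Fixed, deterministic (Theorem 2) | any slack $\delta>0$ | at most $240$ |

## 2. Related work

**Value Alignment Verification:** We use the model of Brown et al. (2021, Section 6). Their half-space description of the rewards that make a policy optimal builds on Ng and Russell (2000). Requiring that all sufficiently good inputs pass is the idea behind tolerant property testing (Parnas et al., 2006). We know of no earlier lower bound for two-sided alignment tests with designed environments.

**Reward Learning:** Amin and Singh (2016) introduced the omnipotent experimenter. They estimate a normalized reward to accuracy $\delta$ with $O(\log(n/\delta))$ adaptive policy queries. This gives the best previous two-sided test that we know of, and its cost diverges as the slack vanishes. Later work selects environments for reward inference (Kleine Buening et al., 2024; Villin et al., 2026) or for teaching (Larian et al., 2026). These methods recover or convey a reward, whereas we decide on which side of a threshold it lies.

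**Reward Distances:** Gleave et al. (2021) and Skalse et al. (2024) relate distances between rewards to regret. Our Lemma 1 is an elementary identity of this kind. We use it as a starting point and claim no novelty for it.

**Parallel Algorithms:** Our adaptive lower bound follows Valiant's (1975) adversary for finding a maximum. Arguing from the faces of a polyhedron is standard for linear decision trees (e.g., Yao & Rivest, 1980). Lemma 4 is the new ingredient that makes such arguments apply to policy queries. Our deterministic upper bound adapts doubly logarithmic convex hull algorithms for sorted points (Katajainen, 1993; Berkman et al., 1996). Our randomized test is Clarkson's (1995) algorithm with the reweighting rate of Assadi et al. (2019); see also Alon and Megiddo (1994).

## 3. Notation

The states are $\mathcal S=\{1,\dots,n\}$, with $n\ge100$, and there are $A\ge2$ actions. An environment $E$ specifies a discount factor $\gamma\in(0,1)$ and next-state distributions $P_a(s)$, written as row vectors. Rewards are vectors in $\mathbb R^n$. A policy $\pi$ with transition matrix $P_\pi$ has value $V^\pi_y=(I-\gamma P_\pi)^{-1}y$ under reward $y$, and $Q^\pi_y$, $V^*_y$ and $Q^*_y$ have their usual meanings.

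The human's reward $R$ is known and nonconstant, and is scaled so that $\min_sR_s=0$ and $\max_sR_s=1$. The robot is rational with respect to an unknown reward $x$. A *lottery* is a probability vector on $\mathcal S$, and $e_i$ is the lottery concentrated on $i$. We write $\operatorname{sp}(y)=\max_sy_s-\min_sy_s$. All asymptotic constants are absolute.

A *policy query* presents an environment on $\mathcal S$ and returns the robot's set of optimal actions at every state. Ties are reported because a robot with constant reward could otherwise imitate any other robot. This convention only strengthens our lower bounds. When a construction needs fewer than $A$ actions, the remaining ones are duplicates.

## 4. Two-Sided Value Alignment Verification

In this section we define the problem, describe the aligned rewards, and analyze a single query. We then give the query complexity of error-free verification.

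**Definition 1.** The **misalignment** of $x$ is
$$\rho(x)=\sup\ (1-\gamma)\big(V^*_R(s)-V^\pi_R(s)\big),$$
where the supremum is over all environments on $\mathcal S$, all policies $\pi$ optimal for $x$, and all states $s$.

The factor $1-\gamma$ puts all discount factors on one scale. A tolerance $\epsilon$ here corresponds to $\epsilon/(1-\gamma)$ in Brown et al. (2021).

**Definition 2.** A test **decides** $\epsilon$-alignment if it passes every $x$ with $\rho(x)\le\epsilon$ and fails every other $x$. It decides $\epsilon$-alignment **with slack** $\delta>0$ if it passes when $\rho(x)\le\epsilon$ and fails when $\rho(x)\ge\epsilon+\delta$. A test is **fixed** if it chooses all its environments before seeing any response. An **adaptive** test may choose them using earlier responses.

In either case, the verdict may be any function of the responses.

### 4.1. The Aligned Reward Cone

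**Lemma 1.** *With $p$ and $q$ ranging over lotteries,*
$$\rho(x)=\max\{R\cdot(q-p): x\cdot p\ge x\cdot q\}=\min_{\lambda\ge0}\operatorname{sp}(R-\lambda x).$$
*For each fixed $\gamma$, the largest possible regret $V^*_R(s)-V^\pi_R(s)$ is exactly $\gamma\rho(x)/(1-\gamma)$.*

As an example, suppose that $R_i=1/2$ and $0<\epsilon<1/2$, and let $x=R+0.9\epsilon\,e_i$. Then $\rho(x)\le0.9\epsilon$. The two-query test of Brown et al. requires the two normalized rewards to agree within $\epsilon/2$ at every state, so it fails this aligned robot.

For $0<\epsilon<1$, define
$$g(x)=\max\{x\cdot(p-q): p,q\text{ lotteries},\ R\cdot(q-p)=\epsilon\}. \tag{1}$$
This is the most the robot can gain from an exchange that costs the human $\epsilon$. For $\mu>0$ and $c,\eta\in\mathbb R$,
$$g(\mu x+c\mathbf 1+\eta R)=\mu g(x)-\eta\epsilon. \tag{2}$$
We call a vertex $(p,q)$ of the feasible polytope in (1) a *gamble*.

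**Lemma 2.** *Let $0<\epsilon<1$.*

*(a) If $x$ is nonconstant, then $g(x)$ has the same sign as $\rho(x)-\epsilon$, and $|g(x)|\ge\frac\epsilon2|\rho(x)-\epsilon|\operatorname{sp}(x)$.*

*(b) There are $O(n^3)$ gambles. In each, one lottery is a single state and the other has at most two states.*

*(c) $g(x)\le0$ if and only if some affine function $\ell$ satisfies $\ell(R_i)\le x_i\le\ell(R_i+\epsilon)$ for all $i$.*

Both lemmas are proved in Appendix A.1. The *aligned reward cone* $K=\{x:g(x)\le0\}$ therefore consists of the $\epsilon$-aligned rewards together with the constant vectors. We write $N$ for its number of facets.

### 4.2. What a Policy Query Reveals

A *comparison* asks for the sign of $u\cdot x$, where $u$ sums to zero and has at most four nonzero entries.

**Lemma 3.** *Any $\lfloor n/5\rfloor$ comparisons can be answered by one two-action policy query.*

*Proof.* Write each nonzero $u$ as a positive multiple of $p-q$, for lotteries $p,q$ on its support. Make all states in these supports absorbing. Enough states remain to give each comparison its own state, whose two actions lead to $p$ and $q$. Their $Q$-values differ by $\frac{\gamma}{1-\gamma}x\cdot(p-q)$. ∎

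A general query can do much more, since the choice at one state depends on the choices at others. Define the *walls* of $E$ to be the nonzero vectors
$$w=(P_a(s)-P_b(s))(I-\gamma P_\pi)^{-1},$$
over all states $s$, actions $a<b$, and deterministic policies $\pi$. Up to scale, these are the half-space normals of Ng and Russell (2000), collected over all policies. Although there can be exponentially many walls, few of them are sparse.

**Lemma 4.** *The response to $E$ is determined by the signs of $w\cdot x$ over its set of walls $\mathcal W$, and*
$$\sum_{w\in\mathcal W}A^{-|\operatorname{supp}w|}\le\frac{nA^2}{2}. \tag{3}$$
*In particular, at most $nA^5/2$ walls have support of size at most three.*

*Proof.* We have $Q^\pi_x(s,a)-Q^\pi_x(s,b)=\gamma\,w\cdot x$. The signs therefore determine which deterministic policies satisfy Bellman's optimality condition, and which actions tie under those policies.

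For (3), fix any row vector $d$. The vector $w=d(I-\gamma P_\pi)^{-1}$ is the unique solution of
$$\sum_sw_s\big(e_s-\gamma P_{\pi(s)}(s)\big)=d.$$
Changing $\pi$ outside $\operatorname{supp}w$ preserves this equation, and hence preserves $w$. A uniformly random deterministic policy thus produces $w$ with probability at least $A^{-|\operatorname{supp}w|}$. These events are disjoint for distinct $w$, so the vectors arising from $d$ contribute at most $1$ to the sum. There are at most $n\binom A2$ choices of $d=P_a(s)-P_b(s)$. ∎

### 4.3. The Query Complexity of Two-Sided Verification

**Theorem 1.** *For every nonconstant $R$ and every $0<\epsilon<1/2$, the number of policy queries needed to decide $\epsilon$-alignment is as follows.*

1. *For deterministic adaptive tests it is $\Theta(\log(2+\log_An))$.*
2. *For fixed tests, $O(N/n)$ queries suffice. Any fixed test, even a randomized one with false positive rate $\delta_{\rm fpr}$ and false negative rate $\delta_{\rm fnr}$, needs at least*
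$$(1-\delta_{\rm fpr}-\delta_{\rm fnr})\frac{2N}{nA^5}$$
*queries. Here $N=\Omega(n^2)$ and $N=O(n^3)$ always, and $N=\Theta(n^3)$ when the values of $R$ are equally spaced.*
3. *A randomized adaptive test that never errs needs only $O(1)$ queries in expectation, with two actions.*

The range of $\epsilon$ cannot be enlarged. At $\epsilon=0$, it takes $O(n)$ comparisons to check that $x$ is a positive affine image of $R$. For $1/2\le\epsilon<1$ and $R=(0,\frac12,\dots,\frac12,1)$, each gamble involves at most one middle state, so there are $O(n)$ gambles. In both cases Lemma 3 gives a fixed test of constant size.

We now outline the three cases. The full proofs are in the appendix.

#### 4.3.1. Case 1: Deterministic Adaptive Tests

For the lower bound, an adversary keeps the robot near a face of $K$ on which many states are simultaneously at their tolerance. A wall can contain this face only if it is supported on those states. By (3), a random subset of them supports few walls, and the adversary discards one state from each. The fraction of surviving states is roughly squared in each round (Appendix A.2).

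For the upper bound, the tester computes the convex hull of the points $(R_i,x_i)$, which identifies the most attractive gamble at each state (Appendix A.3).

#### 4.3.2. Case 2: Fixed Tests

To distinguish robots on opposite sides of a facet of $K$, a test must have a wall normal to that facet. Facet normals have at most three nonzero entries, so Lemma 4 limits how many of them one environment can supply. For a constant number of actions, asking about each facet separately is therefore optimal up to a constant factor (Appendix A.4).

#### 4.3.3. Case 3: Randomized Adaptive Tests

By Lemma 2(c), verification is a linear program in two variables. The tester solves it on a random sample of states, finds the states that violate the solution, and increases their sampling weights. The expected number of repetitions is constant (Appendix A.5).

## 5. Constant-Size Tests with Slack

A fixed test is attractive because the same environments serve every robot, but Theorem 1 shows that it must be large. One might expect tests with slack $\delta$ to approach this size as $\delta\to0$. In fact their size stays bounded.

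**Theorem 2.** *For every nonconstant $R$, every $\epsilon\ge0$ and every $0<\delta\le1-\epsilon$, a deterministic fixed test with $240$ two-action environments decides $\epsilon$-alignment with slack $\delta$. Its discount factor satisfies $1/(1-\gamma)=O(n^3/\delta^4)$.*

*Proof sketch.* Arrange the states along a line according to $R$. Offer the robot a choice between keeping state $j$ and entering a fair random walk at position $R_j-\epsilon$, which it may stop whenever it likes. Every stopping rule costs the human the same amount $\epsilon$. The value of optimally stopping such a walk is the least concave majorant of the payoff (Dynkin & Yushkevich, 1969). The robot's single choice thus reveals whether it prefers *any* lottery of that cost to $j$. A mirrored construction handles the gambles in which $p$ is a single state. See Appendix A.6 for the full proof.

The slack absorbs the rewards collected during the walk, which is why $\gamma$ must approach $1$. Every small fixed test has this property.

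**Proposition 1.** *Fix $R$, $A$, $0<\epsilon<1/2$ and $\gamma_0<1$. For all sufficiently small $\delta>0$, a deterministic fixed test with slack $\delta$ and discount factors at most $\gamma_0$ needs at least $2N/(nA^5)$ environments.*

The proof is in Appendix A.7.

## 6. Discussion

Certifying alignment takes two environments, but deciding it deterministically takes a number that grows with the state space when the action set is fixed. A constant number suffices again if the tester combines adaptivity with randomness, or combines positive slack with a long horizon. In the second case the robot's planning performs the search for a counterexample.

We have kept the idealizations of the original model. The tester controls the dynamics and sees whole policies, and the robot is exactly rational. The lower bounds also apply to weaker testers, but the upper bounds rely on these assumptions. We did not optimize the constant $240$, and we do not know whether it can be lowered to two. Proposition 1 is qualitative, so the precise trade-off among horizon, slack and test size remains open.

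## A. Theory and Proofs

### A.1. The Aligned Reward Cone

*Proof of Lemma 1.* For each policy $\pi$ and state $s$, there is a lottery $p^{\pi,s}$ such that
$$(1-\gamma)V^\pi_y(s)=(1-\gamma)y_s+\gamma\,y\cdot p^{\pi,s}\quad\text{for all }y.$$
Let $p$ and $q$ be these lotteries for an $x$-optimal and an $R$-optimal policy, respectively. Then $x\cdot p\ge x\cdot q$, and the regret is $\frac\gamma{1-\gamma}R\cdot(q-p)$.

Conversely, suppose $x\cdot p\ge x\cdot q$. Let one action always lead to $p$ and the other always lead to $q$. Always taking the first action is $x$-optimal and has regret at least $\frac\gamma{1-\gamma}R\cdot(q-p)$. Taking the supremum over $\gamma$ gives the first formula, and also the claim for fixed $\gamma$.

The second formula is linear programming duality, since $\max_{p,q}(R-\lambda x)\cdot(q-p)=\operatorname{sp}(R-\lambda x)$. ∎

*Proof of Lemma 2.* (a) Write $\rho=\rho(x)$. Suppose first that $\rho\le\epsilon$, and let $\lambda$ be optimal in Lemma 1. Since $\operatorname{sp}(R)=1>\rho$, we have $\lambda>0$ and $\lambda\operatorname{sp}(x)\le1+\rho\le2$. Every feasible pair in (1) satisfies
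$$\epsilon+\lambda\,x\cdot(p-q)=(R-\lambda x)\cdot(q-p)\le\rho.$$
Hence $g(x)\le-(\epsilon-\rho)\operatorname{sp}(x)/2$.

Now suppose that $\rho\ge\epsilon$, and let $(p,q)$ be optimal in Lemma 1. Put $\theta=(\rho-\epsilon)/2$. Mix a maximizer of $x$ into $p$ with weight $\theta$, and a minimizer of $x$ into $q$ with weight $\theta$. The new pair satisfies $x\cdot(p-q)\ge\theta\operatorname{sp}(x)$ and
$$1\ge h:=R\cdot(q-p)\ge(1-\theta)\rho-\theta\ge\epsilon.$$
Replacing $q$ by $p+(\epsilon/h)(q-p)$ gives $g(x)\ge\epsilon\theta\operatorname{sp}(x)$. The two cases together prove (a).

(b) The polytope has $2n$ nonnegative variables and three equality constraints. A vertex has at most three nonzero coordinates and is determined by its support.

(c) By duality, $g(x)=\min_{\mu\in\mathbb R}[\operatorname{sp}(x-\mu R)-\mu\epsilon]$. This is nonpositive exactly when some $\mu,c$ satisfy $c\le x_i-\mu R_i\le c+\mu\epsilon$ for all $i$. ∎

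### A.2. Proof of Theorem 1, Case 1: Lower Bound

By Lemma 4, we may assume that in each round the tester names a finite set of nonzero vectors satisfying (3) and learns all their signs on $x$. Both this model and $\rho$ are invariant under $(R,x)\mapsto(\mathbf 1-R,-x)$. We may therefore assume that at least half the states have $R_s\le1/2$.

**A family of faces.** Put $m_0=\lfloor n/4\rfloor$. Let $J$ be the $m_0$ states of lowest human reward, let $I$ be the next $m_0$, and let $\tau$ be a state with $R_\tau=1$. Define
$$z_j=R_j\ \ (j\in J),\qquad z_i=R_i+\epsilon\ \ (i\in I),\qquad z_\tau=1.$$
Since $0<\epsilon<1/2$, we have $z_j<z_i<z_\tau$ for all $j\in J$ and $i\in I$.

Let $T\subseteq I\cup J$ meet both $I$ and $J$. Define $F(T)$ to be the set of vectors $\mu y+c\mathbf 1$ with $\mu>0$, where $y=z$ on $T\cup\{\tau\}$ and $R_s<y_s<R_s+\epsilon$ elsewhere. Let $\Lambda(T)$ be the space of vectors that agree on $T\cup\{\tau\}$ with a linear combination of $z$ and $\mathbf 1$. We use three facts.

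1. Every $x\in F(T)$ is nonconstant and has $g(x)=0$. Lemma 2(c) gives $g(y)\le0$. Equality is attained by taking $p=e_i$ with $i\in T\cap I$, and $q$ supported on $\tau$ and some $j\in T\cap J$.
2. $F(T)$ is open in $\Lambda(T)$, because $\mu$ and $c$ are linear functions on $\Lambda(T)$. It lies in the closure of $F(T')$ whenever $T'\subseteq T$.
3. A nonzero $w$ orthogonal to $\Lambda(T)$ is supported on $T\cup\{\tau\}$, and at least two states of its support lie in $T$. Indeed, a vector supported on $\{s,\tau\}$ and orthogonal to both $\mathbf 1$ and $z$ is zero, since $z_s\ne z_\tau$.

**The adversary.** Put $D=4nA^5$ and $m_{t+1}=\lfloor2m_t^2/D\rfloor$. As long as $m_t\ge1$, we maintain a set $T_t$ with $m_t$ states in each of $I$ and $J$. We also maintain an open set $O_t\subseteq\mathbb R^n$ that meets $F(T_t)$ and on which the first $t$ responses are constant. Initially $T_0=I\cup J$ and $O_0=\mathbb R^n$.

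The next query $\mathcal W$ is the same throughout $O_t$. Suppose $m_{t+1}\ge1$, and put
$$\theta=2m_{t+1}/m_t\le4m_t/D\le1/A.$$
Independently select a uniformly random subset of size $2m_{t+1}$ from each half of $T_t$. Call $w\in\mathcal W$ *bad* if $\operatorname{supp}w\setminus\{\tau\}$ has size $k\ge2$ and consists entirely of selected states. The probability of this event is at most
$$\theta^k\le\theta^2A^{2-k}\le\theta^2A^3A^{-|\operatorname{supp}w|}.$$
By (3), the expected number of bad vectors is at most
$$\frac{\theta^2nA^5}{2}=\frac{m_{t+1}^2D}{2m_t^2}\le m_{t+1}.$$
Fix a selection with at most $m_{t+1}$ bad vectors. Delete one selected state from the support of each, and trim both halves to size $m_{t+1}$. Call the result $T_{t+1}$.

By Fact 3, no $w\in\mathcal W$ is orthogonal to $\Lambda(T_{t+1})$. By Fact 2, $O_t\cap F(T_{t+1})$ is a nonempty open subset of that space. It therefore contains a point at which every $w\cdot x$ is nonzero. A small ball around this point, inside $O_t$, serves as $O_{t+1}$.

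**Conclusion.** We have $m_0/D\ge1/(32A^5)\ge A^{-10}$. Since $\lfloor2u\rfloor\ge u$ for $u\ge1$, induction gives
$$m_t\ge DA^{-10\cdot2^t}\ge1\qquad\text{whenever }10\cdot2^t\le\log_An.$$
For such $t$, take $x\in O_t\cap F(T_t)$. For small $\eta>0$, both $x+\eta R$ and $x-\eta R$ are nonconstant and lie in $O_t$. By (2) and Lemma 2(a), the first has $\rho<\epsilon$ and the second has $\rho>\epsilon$. So $t$ queries do not suffice. At least one query is always needed, and the bound follows. ∎

### A.3. Proof of Theorem 1, Case 1: Upper Bound

For $B\subseteq\mathcal S$, let $U_B(t)$ and $L_B(t)$ be the maximum and minimum of $x\cdot p$ over lotteries on $B$ with $R\cdot p=t$. Their graphs are the upper and lower convex hulls of the points $(R_i,x_i)$, $i\in B$. By Lemma 2(b), $g(x)$ is the largest of the numbers
$$U_{\mathcal S}(R_j-\epsilon)-x_j\quad\text{and}\quad x_j-L_{\mathcal S}(R_j+\epsilon), \tag{4}$$
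over those $j$ for which the argument lies in $[0,1]$.

Once we know which states are vertices of the two hulls, $2n$ comparisons give the signs in (4). Another $n-1$ comparisons detect a constant $x$. It remains to find the hulls.

Sort the states by $R$. The *chain* of a block of consecutive states is the list of vertices of its upper hull, with one state representing each vertex.

**Initial blocks.** Use blocks of size at most
$$b_0=\max\{2,\lfloor\sqrt{\min(A,n)}\rfloor\},$$
all full except possibly the last. If $b_0=2$, one comparison per block suffices.

Otherwise, make the states of a block $B$ absorbing, and assign a separate state to each $j\in B$. Its actions offer the lotteries on $B$ of mean $R_j$ that are either a single state or are supported on two states with $R_i<R_j<R_k$. There are at most $b_0^2\le A$ of these. The point $(R_j,x_j)$ is a vertex exactly when $e_j$ is optimal and no two-state lottery is optimal. One environment handles $\lfloor n/(2b_0)\rfloor$ blocks, so $O(1)$ queries find all initial chains.

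**Merging.** We merge $k=\lceil b^{1/4}\rceil$ consecutive chains, each of length at most $b$, in $O(1)$ rounds of $O(k^4)=O(b)$ comparisons. We use the fact that four rounds of $k$ equally spaced probes locate the threshold of a monotone predicate on a list of length $b$.

First compare chain endpoints that have equal abscissae, and retain one highest point at each abscissa. The remaining chains are strictly concave and occupy disjoint intervals.

Call an edge *right-clear* if all vertices of later chains lie strictly below its line. Define *left-clear* similarly. To test an edge against another chain, search that chain for the place where its slopes cross the slope of the edge. This finds the vertex that is highest relative to the line, and one more comparison tests that vertex. An edge can thus be tested against all chains in five rounds of $O(k^2)$ comparisons.

By concavity, the right-clear edges of a chain form an initial segment, and the left-clear edges form a final segment. Searching for these thresholds in all chains, with $k$ probes per chain, takes $O(1)$ rounds of $O(k^4)$ comparisons.

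Call a vertex a *candidate* if its incoming edge, if any, is right-clear and its outgoing edge, if any, is left-clear. Every other vertex lies on or below a chord that straddles it, and can be discarded. The candidates in a chain are consecutive. If there are at least two, the edges between them are clear on both sides, so they are all vertices of the merged hull.

Only lone candidates remain undecided. Let $Z$ consist of the first and last candidates of each chain. A lone candidate that is not a vertex of the merged hull lies on or below an edge of that hull. By strict concavity this edge joins different chains, so its endpoints belong to $Z$. Comparing all $O(k^3)$ triples in $Z$ therefore completes the merge.

**Total cost.** For $b\le n$, the $\lceil n/(kb)\rceil$ simultaneous merges use $O(n)$ comparisons per round. By Lemma 3, $O(1)$ queries increase the block size from $b$ to $kb\ge b^{5/4}$. Starting from $b_0$, we reach size $n$ after $O(\log(2+\log_An))$ stages.

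For the lower hull, run the same procedure on $-x$. Comparisons are simply negated. In an initial block with $|B|\ge2$, replace each offered lottery $q$ by $(\mathbf 1_B-q)/(|B|-1)$, which reverses the robot's preferences. ∎

### A.4. Proof of Theorem 1, Case 2

**Counting facets.** Since $g(R)=-\epsilon$, the cone $K$ is full-dimensional. Each facet has normal $p-q$ for some gamble, so $N=O(n^3)$.

Take distinct states $i,j,k$ with $R_j<R_i+\epsilon<R_k$. Let $p=e_i$, and let $q$ be the lottery on $\{j,k\}$ of mean $R_i+\epsilon$. Consider the vectors $\mu y+c\mathbf 1$ with $\mu>0$, where
$$y_j=R_j,\qquad y_k=R_k,\qquad y_i=R_i+\epsilon,$$
and $R_s<y_s<R_s+\epsilon$ at all other states. They form an $(n-1)$-dimensional subset of $K$ orthogonal to $p-q$. Each such triple therefore gives a facet, and different triples give different facets.

After the symmetry reduction in Appendix A.2, the triples in $I\times J\times\{\tau\}$ show that $N\ge\lfloor n/4\rfloor^2$. For equally spaced rewards, the triples with $R_j\le1/8<R_i\le1/4$ and $R_k\ge3/4$ show that $N=\Omega(n^3)$.

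**Upper bound.** Ask one comparison per facet and $n-1$ more to detect a constant $x$. By Lemma 3, this takes $O(N/n)$ environments.

**Lower bound.** Fix a facet $F$, and draw $x$ uniformly from a bounded, relatively open subset of $F$. For each $\eta>0$, almost surely $x+\eta R$ is aligned and $x-\eta R$ is not. Run the test on both with the same random choices. The verdicts differ with probability at least $1-\delta_{\rm fpr}-\delta_{\rm fnr}$.

Suppose that no wall of the chosen environments is normal to $F$. Then almost surely $w\cdot x\ne0$ for every wall $w$, and the verdicts agree for all sufficiently small $\eta$. Letting $\eta\to0$ and using bounded convergence gives
$$\Pr[\text{some wall is normal to }F]\ge1-\delta_{\rm fpr}-\delta_{\rm fnr}.$$
Distinct facets of a full-dimensional cone have nonparallel normals. By Lemmas 2(b) and 4, one environment supplies normals for at most $nA^5/2$ facets. Summing over the $N$ facets proves the bound. ∎

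### A.5. Proof of Theorem 1, Case 3

We may assume that $n$ exceeds a large absolute constant, since Case 1 handles smaller $n$. First use $O(1)$ queries to reject a constant $x$.

Say that a line $\ell$ *fits* state $i$ if $\ell(R_i)\le x_i\le\ell(R_i+\epsilon)$. Eliminating the intercept shows that some line of slope $\mu$ fits a nonempty set $B$ exactly when
$$\mu(R_i+\epsilon-R_j)\ge x_i-x_j\quad\text{for all }i,j\in B.$$
Define
$$\mu_B=\max\Big\{\frac{x_i-x_j}{R_i+\epsilon-R_j}: i,j\in B,\ R_i+\epsilon>R_j\Big\}.$$
Let $\ell_B$ be the line through $(R_j,x_j)$ and $(R_i+\epsilon,x_i)$ for a maximizing pair. Any line fitting this pair has slope at least $\mu_B$, with equality only for $\ell_B$. If any line fits $B$, then $\mu_B$ is the least feasible slope, and so $\ell_B$ fits $B$.

Put $M=n^{1/8}$, give each state weight $1$, and repeat the following steps.

1. Form $B$ from $\lceil n^{1/4}\rceil$ independent samples, drawn proportionally to weight.
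2. Find $\ell_B$ by comparing all pairs of slopes above, and find all states that it does not fit.
3. If it does not fit $B$, fail the robot. If it fits every state, pass the robot.
4. Otherwise, if the states it does not fit carry at most a $1/M$ fraction of the weight, multiply their weights by $M$.

An iteration uses two rounds of $O(n)$ comparisons, and hence $O(1)$ queries. Every verdict is correct by Lemma 2.

For a given $x$, there are at most $n^2$ possible lines $\ell_B$. If an iteration neither stops nor reweights, then for one of these lines the sample has missed all unfitted states, although they carry more than a $1/M$ fraction of the weight. This has probability at most $n^2\exp(-n^{1/8})\le1/2$.

There is a set $B^*$ of at most three states such that every reweighting affects one of them. If no line fits $\mathcal S$, Helly's theorem in the plane gives at most three states that no line fits. Otherwise, take a maximizing pair for $\mathcal S$. Since $\mu_B\le\mu_{\mathcal S}$, a line $\ell_B$ that fits this pair equals $\ell_{\mathcal S}$, and the test stops.

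Each reweighting at most doubles the total weight. After $t$ reweightings we therefore have $M^{t/3}\le2^tn$, which gives $t\le48$ for $n\ge2^{48}$. The expected number of iterations is $O(1)$. ∎

### A.6. Proof of Theorem 2

**Separating the human's rewards.** Sort the states by $R$, and put
$$\tilde R_i=\Big(1-\frac\delta8\Big)R_i+\frac\delta8\cdot\frac{i-1}{n-1},\qquad\tilde\epsilon=\epsilon+\frac\delta2.$$
Consecutive values of $\tilde R$ differ by at least $h=\delta/(8n)$. By Lemma 1, replacing $R$ with $\tilde R$ changes $\rho$ by at most $\operatorname{sp}(R-\tilde R)\le\delta/4$.

Let $\tilde g$ be the function (1) for $(\tilde R,\tilde\epsilon)$. A nonconstant $x$ may be scaled to have minimum $0$ and maximum $1$. Put $\kappa=\delta^2/16$. By Lemma 2(a), robots that must pass have $\tilde g(x)\le-\kappa$, and nonconstant robots that must fail have $\tilde g(x)\ge\kappa$. Set
$$1-\gamma=\frac{\kappa h^2}{4n}=\frac{\delta^4}{4096\,n^3}.$$

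**The environments.** Divide $\mathcal S$ into ten nearly equal parts. We build two environments for each of the $\binom{10}3=120$ unions $C$ of three parts. Write $C=\{c_1,\dots,c_r\}$ in increasing order, and let $t_k=\tilde R_{c_k}$. Since $3r\le9\lceil n/10\rceil\le n$, we can choose distinct *walk states* $u_1,\dots,u_r$ and *check states* $v_1,\dots,v_r$ outside $C$. Give $u_k$ the label $t_k$.

The first environment has the following actions.

- At $u_k$, *stop* leads to $c_k$. For $1<k<r$, *continue* leads to $u_{k-1}$ or $u_{k+1}$, with probabilities that make the expected label $t_k$. For $k\in\{1,r\}$, both actions stop.
- The check state $v_k$ is used if $t_k-\tilde\epsilon\in[t_1,t_r]$. There, *keep* leads to $c_k$. The action *trade* leads to the one or two walk states whose labels most closely bracket $t_k-\tilde\epsilon$, with expected label $t_k-\tilde\epsilon$.
- All other states are absorbing.

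The second environment differs in two ways. It uses $t_k+\tilde\epsilon$ in place of $t_k-\tilde\epsilon$. Also, whenever *stop* or *keep* would lead to $c_k$, it leads instead to the uniform lottery on $C\setminus\{c_k\}$.

The robot passes if *keep* is its only optimal action at every used check state.

**Analysis.** Under any policy, the label is a martingale in $[0,1]$. Each *continue* step has conditional variance at least $h^2$, and the total variance is at most $1/4$. The time $\sigma$ until absorption therefore satisfies
$$\mathbb E\sigma\le2+\frac1{4h^2}\le h^{-2}.$$
Consequently, $1-\gamma$ times the value of any policy differs from its expected reward at absorption by at most
$$\mathbb E[1-\gamma^\sigma]\le(1-\gamma)h^{-2}=\frac\kappa{4n}.$$

Suppose the walk starts with expected label $t$. By optional stopping, its stopping distribution has mean $t$ under every policy. Conversely, any distribution of mean $t$ on at most two labels is obtained by continuing until one of those labels is reached.

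Define $U_C$ and $L_C$ as in Appendix A.3, using $\tilde R$. Both are attained on at most two states. It follows that
$$(1-\gamma)\big(Q^*_x(v_k,\textit{trade})-Q^*_x(v_k,\textit{keep})\big)$$
is within $\kappa/(2n)$ of
$$U_C(t_k-\tilde\epsilon)-x_{c_k}\qquad\text{or}\qquad\frac{x_{c_k}-L_C(t_k+\tilde\epsilon)}{r-1} \tag{5}$$
in the first or second environment, respectively. For the second expression, note that the uniform lottery on $C\setminus\{c_k\}$ is worth $(\sum_{c\in C}x_c-x_{c_k})/(r-1)$.

If $\tilde g(x)\le-\kappa$, every quantity in (5) is at most $-\kappa/n$, so the robot passes. If $\tilde g(x)\ge\kappa$, a maximizing gamble involves at most three states, and these lie in some $C$. The corresponding quantity in (5) is at least $\kappa/n$, so the robot strictly prefers *trade* and fails. A constant $x$ fails because its actions tie. ∎

The preferences in this argument are strict. For nonconstant robots, the test therefore remains correct if it observes just one arbitrarily chosen optimal action at each check state.

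### A.7. Proof of Proposition 1

Suppose otherwise. Then there is a sequence of valid tests with slacks tending to zero, each using the same number $m<2N/(nA^5)$ of environments. In each environment, rescale every nonzero difference $P_a(s)-P_b(s)$ to a unit vector $d$. Choose an arbitrary unit vector when the difference is zero. Pass to a subsequence along which all transitions, discount factors and vectors $d$ converge.

Because $\gamma\le\gamma_0<1$, each vector $d(I-\gamma P_\pi)^{-1}$ converges to a nonzero vector of the same form. The counting argument in Lemma 4 holds for arbitrary $d$ and every $\gamma\in[0,1)$. Hence at most $mnA^5/2<N$ of the limit vectors have support of size at most three, and some facet of $K$ is normal to none of them.

Choose a nonconstant $x$ in this facet on which no limit vector vanishes. Fix $\eta>0$ so small that $x+\eta R$ and $x-\eta R$ are nonconstant and have the same nonzero signs on all limit vectors. Sufficiently late in the sequence, they have the same signs on all walls, and so receive the same verdict. But by (2) and Lemma 2(a), $\rho(x+\eta R)<\epsilon$, while $\rho(x-\eta R)\ge\epsilon+\delta$ once $\delta$ is small enough. This is a contradiction. ∎
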